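\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{High-dimensional simultaneous inference and\\ normal comparison without normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Koike has shown that high dimensionality can improve the coverage accuracy of the bootstrap for a vector of means when the covariance matrix has bounded eigenvalues. In his bound and its successors, the gain is limited by the remainder of an asymptotic expansion in the sample size $n$, and this remainder does not decrease with the dimension $d$. We show that the limitation can be removed. For bounded observations whose correlation matrix has bounded eigenvalues and off-diagonal entries at most $\rho<1$ in absolute value, we construct randomized simultaneous confidence intervals that have asymptotically Gaussian length and coverage error at most $d^{-\beta+o(1)}$, where $\beta=\min\{1/2,(1-\rho)/(1+\rho)\}$. This holds throughout the optimal range $\log d=o(n)$, with no smoothness assumption and no other condition on the dependence between coordinates. For sub-exponential observations it holds when $\log d=o(n/\log^2n)$, with an additional error smaller than every power of $n$. The main tool is a distribution-free version of the normal comparison inequality: for martingale $p$-values, the joint law of the extremes is controlled by the correlation matrix of the data alone, uniformly in $n$.
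\end{abstract}

\section{Introduction}

Consider i.i.d.\ random vectors $X_1,\dots,X_n$ in $\mathbb R^d$ with unknown mean $\mu$, coordinate variances $\sigma_j^2\in(0,\infty)$ and correlation matrix $R=(\rho_{jk})$. We study confidence intervals $\mathcal C_1,\dots,\mathcal C_d$ for the coordinates of $\mu$, and their coverage error
\[
\mathcal E:=\bigl|P(\mu_j\in\mathcal C_j\text{ for all }j)-(1-\alpha)\bigr|,
\]
when $d$ is much larger than $n$. The usual intervals come from bootstrapping the largest coordinate of $\sqrt n(\bar X-\mu)$, where $\bar X$ is the sample mean. Chernozhukov, Chetverikov and Kato \cite{CCK13} proved that this works even if $\log d$ is a small power of $n$. The error of the underlying Gaussian approximation is now known to be essentially $\sqrt{\log^3d/n}$; see \cite{FK21,CCK23,AL26,CCKK26}. To do better one has to correct for skewness. For example, bootstrap calibration of individual $t$-statistics extends the range $\log d=o(n^{1/3})$ of normal calibration to $\log d=o(n^{1/2})$ \cite{FHY07,LS14}.

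Koike \cite{Ko24} discovered that a large dimension can also help. Suppose that the observations are sub-exponential and have Stein kernels, and that their covariance matrix has equal diagonal entries and eigenvalues bounded away from $0$ and $\infty$. He proved that the third-moment matching wild bootstrap then satisfies
\begin{equation}\label{eq:koike}
\mathcal E=O\Bigl(\frac{\log^a(dn)}{n}+\frac{\log^ad}{\sqrt{dn}}\Bigr)
\end{equation}
for some $a>0$. The factor $d^{-1/2}$ in the second term is his blessing of dimensionality. Two recent papers reach higher orders. Under spectral bounds and Cram\'er conditions, Das \cite{Da26} obtains $\mathcal E=O(\log^6(dn)/n^2)$ for a calibrated wild bootstrap of the two-sided self-normalized maximum. Jirak and Peer \cite{JP27} obtain expansions of any fixed order $s$ for the maximum, and critical values based on them. Up to logarithms and under enough moments, the error of their expansion is
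\begin{equation}\label{eq:jp}
n^{-(s+1)/2}+d^{-(1-\rho)/(1+\rho)},\qquad\rho:=\max_{j\ne k}|\rho_{jk}|.
\end{equation}
They assume that $d$ is a power of $n$, that a Cram\'er condition holds, and that the coordinates have summable physical dependence.

Each of these bounds contains the remainder of an expansion in $n$, which a larger dimension does not reduce. None of them is informative beyond $\log d=o(n^{1/3})$. The obstacle is not only the accuracy of marginal tail approximations, because a condition on $R$ does not make the sample means nearly independent far in their tails. For instance, let $X_{ij}=V_i\omega_{ij}$ with independent random signs $\omega_{ij}$ and a random scale $V_i$. Then $R$ is the identity. Nevertheless, the common factor $n^{-1}\sum_iV_i^2$ moves the maximum by an amount of order $\sqrt{\log d/n}$, and this exceeds the Gumbel scale $1/\sqrt{\log d}$ when $\log d\gg\sqrt n$.

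In this paper we ask whether a condition on $R$ alone can give a coverage error that is governed by the dimension only. The answer is affirmative. Suppose that the observations are bounded, the variances are bounded away from zero, the eigenvalues of $R$ are bounded and $\rho$ stays below $1$. We construct intervals with endpoints $\bar X_j\pm(1+o_p(1))\sigma_j\sqrt{2\log d/n}$, uniformly in $j$, such that
\begin{equation}\label{eq:intro}
\mathcal E\le d^{-\beta+o(1)},\qquad\beta=\min\Bigl\{\frac12,\frac{1-\rho}{1+\rho}\Bigr\},
\end{equation}
whenever $d\ge n$ and $\log d=o(n)$; see Corollary \ref{cor:main}. The data may be skewed or discrete, and their nonlinear dependence is arbitrary. If $\log d=n^{0.9}$, say, the error is at most $\exp(-cn^{0.9})$. Under the dependence condition of \cite{JP27}, the restriction $\beta\le1/2$ disappears, so only the second term of \eqref{eq:jp} is left, up to a factor $d^{o(1)}$. That term and the range $\log d=o(n)$ are both sharp in the sense of Proposition \ref{prop:sharp}. We also treat sub-exponential observations. The bound \eqref{eq:intro} improves on the earlier ones once $d$ exceeds a suitable power of $n$; for smaller $d$ they can be better.

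Our intervals involve no resampling. We invert a $p$-value for each coordinate and apply \v Sid\'ak's correction. The $p$-values come from testing by betting \cite{WR24,VO25}, and our betting rule is a variant of that of Martinez-Taboada and Ramdas \cite{MR26}, who showed that it attains the Gaussian width for a single bounded mean. Exact randomized intervals for a single bounded mean are also given in \cite{LOOT}. We claim no novelty for the univariate idea, although we need to analyze it at levels as small as $e^{-o(n)}$.

The main contribution concerns the \emph{joint} law of these $p$-values. For Gaussian data, weak correlation implies near independence of the extremes by the normal comparison inequality of Berman \cite{Be64}; see \cite[Theorem 4.2.1]{LLR83}. Theorem \ref{thm:main} shows that martingale $p$-values satisfy an inequality of the same form, with the same exponent, for arbitrary bounded data and every sample size. The reason is that the conditional rejection probability of each test is a martingale whose increments are \emph{linear} in the corresponding coordinate. Uncorrelated coordinates therefore produce orthogonal martingales. For continuous paths, orthogonality would give independence, in the spirit of Knight's theorem \cite{Kn71}. In discrete time, mixed moments of every order intervene, and the work lies in showing that a high dimension makes their total effect small.

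Section \ref{sec:main} describes the procedure and states the results. The proofs are in Sections \ref{sec:proof1} and \ref{sec:proof2}, and the appendix contains two elementary tools.

\paragraph{Notation}
We assume $d\ge3$ and $n\ge6$. We write $K\ge1$ for the largest eigenvalue of $R$, $\underline\sigma=\min_j\sigma_j$ and $L=\log(dn)$. The standard normal density and distribution function are $\phi$ and $\Phi$. For $B>0$, set $[x]_B=\max\{-B,\min\{x,B\}\}$. For $x\in\mathbb R^d$ and $I\subset\{1,\dots,d\}$, set $x_I=\prod_{j\in I}x_j$. For $m\in[0,1]^d$, $\pi_m$ is the law of the random subset of $\{1,\dots,d\}$ that contains each $j$ independently with probability $m_j$. The total variation distance $\|\cdot\|_{\TV}$ is the largest difference of probabilities of an event. For a random variable $\xi$, $\|\xi\|_2=(\E\xi^2)^{1/2}$. We write $a\lesssim b$ if $a\le Cb$ with a universal constant $C$.

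\section{Main results}\label{sec:main}

The procedure has three tuning parameters: a clipping level $B>0$, a maximal betting fraction $\kappa\in(0,1/16]$, and an integer $h$ with $2\le h\le n/3$. Throughout, $U_1,\dots,U_d$ are i.i.d.\ uniform variables on $(0,1)$, independent of the data.

\subsection{Joint distribution of martingale $p$-values}\label{sec:joint}

For $h\le i\le n$, set
\[
t_i=n-i+h,\qquad\hat\sigma_{ij}^2=\frac1{2\lfloor i/2\rfloor}\sum_{l=1}^{\lfloor i/2\rfloor}[X_{2l,j}-X_{2l-1,j}]_B^2 .
\]
For $h<i\le n$ and $m\in[0,1]$, define
\begin{equation}\label{eq:psi}
\psi_{ij}(m)=\min\Bigl\{\frac{\phi(\Phi^{-1}(m))}{\hat\sigma_{i-1,j}\sqrt{t_i}},\ \frac{\kappa m}B,\ \frac{\kappa(1-m)}B\Bigr\},
\end{equation}
omitting the first entry if $\hat\sigma_{i-1,j}=0$. The first entry is the stake suggested by the Gaussian model, as in \cite{MR26}. If a Gaussian random walk with $t_i$ remaining steps ends above a threshold with probability $m$, this entry is the derivative of that probability in the current position.

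\begin{definition}[Martingale $p$-value]
For $q\in[0,1]$ and $u\in\mathbb R$, let $M_{hj}(q;u)=q$ and
\begin{equation}\label{eq:rec}
M_{ij}(q;u)=M_{i-1,j}(q;u)+\psi_{ij}\bigl(M_{i-1,j}(q;u)\bigr)[X_{ij}-u]_B,\qquad h<i\le n.
\end{equation}
The \emph{martingale $p$-value} $p_j(u)$ for the hypothesis $\mu_j=u$ is the solution $q$ of $M_{nj}(q;u)=U_j$. We write $p_j=p_j(\mu_j)$.
\end{definition}

The function $\psi_{ij}$ is concave and nonnegative, and it is bounded by the last two entries of \eqref{eq:psi}. Hence it is $(\kappa/B)$-Lipschitz. For $|x|\le B$, the map $m\mapsto m+\psi_{ij}(m)x$ is therefore an increasing homeomorphism of $[0,1]$, and it is nondecreasing in $x$. By induction, $M_{ij}(q;u)$ is an increasing homeomorphism in $q$, and it is continuous and nonincreasing in $u$. Thus $p_j(u)$ is well defined. Moreover, with $\hat\mu_j(q):=\sup\{u:p_j(u)\le q\}\in[-\infty,\infty]$,
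\begin{equation}\label{eq:dual}
p_j(u)\le q\iff U_j\le M_{nj}(q;u)\iff u\le\hat\mu_j(q).
\end{equation}
Checking \eqref{eq:dual} for all coordinates takes $O(nd)$ operations, and $\hat\mu_j(q)$ can be found by bisection.

The tails of the data enter our bounds only through
\[
\delta:=\max_{1\le j\le d}\frac{B^2}{\sigma_j^2}\E\bigl[e^{|X_{1j}-\mu_j|/B}1_{\{|X_{1j}-\mu_j|>B/2\}}\bigr].
\]

\begin{example}\label{ex:delta}
If $|X_{1j}-\mu_j|\le B/2$ for all $j$, then $\delta=0$. If $\E e^{|X_{1j}-\mu_j|/b}\le2$ for all $j$ and $B\ge2b$, then $\delta\le2(B/\underline\sigma)^2e^{-B/(4b)}$, because $e^{x/B}\le e^{x/b}e^{-B/(4b)}$ for $x>B/2$.
\end{example}

The following theorem is the core of the paper.

\begin{theorem}[Normal comparison without normality]\label{thm:main}
Let $\eps\in(0,1]$, $s\ge1$ and $\kappa\le\eps/20$. Let $A_1,\dots,A_d\subset[0,1]$ be Borel sets with Lebesgue measures $q_j\le s/d$. Denote by $\Pi$ the law of the random set $\{j:p_j\in A_j\}$.

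\noindent{\upshape(a)} There is a constant $C$ depending only on $\eps$ and $s$ such that
\begin{equation}\label{eq:main}
\|\Pi-\pi_{(q_1,\dots,q_d)}\|_{\TV}\le Cd^\eps\Biggl(\sum_{j<k}|\rho_{jk}|\,d^{-2/(1+|\rho_{jk}|)}+\sqrt{\frac Kd}\Biggr)+Cn\delta^{1/4}.
\end{equation}

\noindent{\upshape(b)} Suppose that $\delta=0$ and that $X_1$ is a function of countably many independent variables $\omega_l$. Let $\vartheta_{jl}$ be the $L^2$ norm of the change in $X_{1j}$ when $\omega_l$ is replaced by an independent copy. If all row and column sums of $(\vartheta_{jl})$ are at most $\Theta\underline\sigma$, where $\Theta\ge1$, then $\sqrt{K/d}$ can be replaced by $\Theta^2/d$ in \eqref{eq:main}.
\end{theorem}

For bounded data and $B$ as in Example \ref{ex:delta}, the right hand side of \eqref{eq:main} depends on the distribution only through $R$, and it does not depend on $n$. Up to logarithmic factors, the sum over $j<k$ is the bound that Berman's inequality gives for the maximum of a Gaussian vector with correlation matrix $R$. The condition in (b) holds under the summable physical dependence assumed in \cite{JP27}.

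\begin{rmk}[Proof strategy]
A multilinear expansion bounds the left hand side of \eqref{eq:main} by a sum over sets $I$ of coordinates. The term for $I$ is a mixed moment of $X_1$ times the expected product of the stakes in $I$. By the Schwarz inequality, the normalized mixed moments are of order $\sqrt{K/d}$ on average. The same mechanism, applied to third moments, yields the factor $d^{-1/2}$ in \eqref{eq:koike}.

The difficulty is that the expected product of the stakes can be far larger than $d^{-|I|}$ if $I$ contains strongly dependent subsets. We stop the martingales when their sum becomes large. This allows us to charge every $I$ to a subset whose proper subsets all have small mixed moments. For such a subset, a fractional power of the product of the martingales is a supermartingale. For pairs, this step is a discrete relative of Neveu's proof of Gaussian hypercontractivity \cite{Ne76}, and it produces the exponent $2/(1+|\rho_{jk}|)$. Finally, the bound for the stopped process itself shows that stopping is unlikely.
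\end{rmk}

For second moments, the analogy with the Gaussian case is exact. The next result is the counterpart of Gebelein's inequality \cite{Ge41} and of its matrix form for Gaussian vectors (see \cite{GZ22}).

\begin{theorem}[Gebelein's inequality without normality]\label{thm:geb}
If $\delta=0$, then every $p_j$ is uniform on $(0,1)$. Moreover, for bounded Borel functions $f_1,\dots,f_d$,
\[
|\Cov[f_j(p_j),f_k(p_k)]|\le|\rho_{jk}|\sqrt{\Var[f_j(p_j)]\Var[f_k(p_k)]},\qquad
\Var\Bigl[\sum_jf_j(p_j)\Bigr]\le K\sum_j\Var[f_j(p_j)].
\]
In particular, two uncorrelated coordinates have independent $p$-values.
\end{theorem}

\begin{rmk}[Necessity of exact pivotality]
Tests that are only asymptotically calibrated cannot have the last property. Let $\varphi:[-1,1]^n\to[0,1]$ be a test whose decisions on two coordinates are uncorrelated whenever these coordinates are centered and uncorrelated. Take nondegenerate centered laws $P_0,P_1$ on $[-1,1]$. Draw the $i$th row from $P_{V_i}\otimes P_{V_i}$, where the $V_i$ are independent fair coins. The covariance of the two decisions is $\Var[\E[\varphi\mid V_1,\dots,V_n]]$. Since it vanishes, $\varphi$ has the same size under $P_0$ and $P_1$.
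\end{rmk}

As a first application, consider the Benjamini--Hochberg procedure \cite{BH95}. With $p$-values based on the normal approximation, it can lose control of the false discovery rate when $\log d$ is of order $n^{1/3}$ \cite{LS14}. The following bound needs no relation between $n$ and $d$.

\begin{corollary}\label{cor:fdr}
Assume $\delta=0$. Apply the Benjamini--Hochberg procedure at level $\alpha\le1/2$ to $p_1(u_1),\dots,p_d(u_d)$, and let $d_0=\#\{j:\mu_j=u_j\}$. Denote by $\hat k$ the number of rejections and by $\mathrm{FDP}$ the proportion of false ones. Then, for all $k\ge1$ and $\eta\in(0,1]$,
\[
P\bigl(\hat k\ge k,\ |\mathrm{FDP}-\alpha d_0/d|>3\alpha\eta\bigr)\le\frac{2K}{\alpha\eta^3k}.
\]
\end{corollary}

\subsection{Coverage probability and length}\label{sec:coverage}

Fix $\alpha\in(0,1)$ and set $q_\alpha=1-(1-\alpha)^{1/d}$. We use either the one-sided or the two-sided intervals
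\begin{equation}\label{eq:ci}
\mathcal C_j=\bigl(\hat\mu_j(q_\alpha),\infty\bigr)\qquad\text{or}\qquad\mathcal C_j=\bigl(\hat\mu_j(q_\alpha/2),\hat\mu_j(1-q_\alpha/2)\bigr].
\end{equation}
If $\delta=0$, each $\mathcal C_j$ misses $\mu_j$ with probability exactly $q_\alpha$. In that case, replacing $q_\alpha$ by $\alpha/d$ gives simultaneous coverage at least $1-\alpha$ for every $R$.

\begin{corollary}[Coverage error]\label{cor:cov}
Let $\eps\in(0,1]$ and $\kappa\le\eps/40$. There is a constant $C$ depending only on $\eps$ and $\alpha$ such that the intervals \eqref{eq:ci} satisfy
\[
\mathcal E\le Cd^\eps\Bigl(Kd^{-(1-\rho)/(1+\rho)}+\sqrt{K/d}\Bigr)+Cn\delta^{1/4}.
\]
In the setting of Theorem \ref{thm:main}(b), $\sqrt{K/d}$ can be replaced by $\Theta^2/d$.
\end{corollary}

Accurate coverage is useful only if the intervals are short. The next theorem shows that they are, for any dependence between the coordinates.

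\begin{theorem}[Gaussian length]\label{thm:length}
There is a universal constant $C$ with the following property. Suppose that $\delta\le1/n$ and
\begin{equation}\label{eq:h}
h\ge C\Bigl(\frac B{\kappa\underline\sigma}\Bigr)^2L\log^2\frac nh .
\end{equation}
Then, for each $q\in[(dn)^{-2},1-(dn)^{-2}]$, with probability at least $1-C(dn)^{-3}$,
\begin{equation}\label{eq:length}
\max_{1\le j\le d}\Bigl|\frac{\sqrt n(\bar X_j-\hat\mu_j(q))}{\sigma_j}-\Phi^{-1}(1-q)\Bigr|\le C\sqrt{\frac{Lh}n}.
\end{equation}
\end{theorem}

\begin{rmk}[Effect of randomization]
The intervals depend on the $U_j$ and on the order of the observations, and \eqref{eq:length} bounds both effects. For fixed $B/(\kappa\underline\sigma)$ and $h$ of order $L\log^2n$, the bound is of order $L\log n/\sqrt n$. Up to the factor $\log n$, this is the size of the Cornish--Fisher skewness correction at level $1/d$.
\end{rmk}

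Combining the last two results gives the statement announced in the introduction.

\begin{corollary}[Blessing of dimensionality]\label{cor:main}
Let $d\ge n\to\infty$. Suppose that $K=O(1)$, $1/\underline\sigma=O(1)$ and $\rho\le\rho_0$ for a constant $\rho_0<1$. Set $\beta=\min\{1/2,(1-\rho_0)/(1+\rho_0)\}$, and let $b$ be a constant. In each of the following cases, $B,\kappa$ and $h$ can be chosen as functions of $n$ and $d$ so that the stated bound holds and
\begin{equation}\label{eq:gauss}
\max_{1\le j\le d}\Bigl|\frac{\sqrt n(\bar X_j-\hat\mu_j(q))}{\sigma_j\Phi^{-1}(1-q)}-1\Bigr|\to0\quad\text{in probability}
\end{equation}
for $q\in\{q_\alpha,q_\alpha/2,1-q_\alpha/2\}$.
\begin{itemize}
\item[\upshape(a)] If $\max_j|X_{1j}-\mu_j|\le b$ and $\log d=o(n)$, then $\mathcal E\le d^{-\beta+o(1)}$.
\item[\upshape(b)] If $\max_j\E e^{|X_{1j}-\mu_j|/b}\le2$ and $\log d=o(n/\log^2n)$, then $\mathcal E\le d^{-\beta+o(1)}+O(n^{-a})$ for every $a>0$.
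\item[\upshape(c)] If $\max_j\E e^{|X_{1j}-\mu_j|/b}\le2$ and $\log^3d=o(n)$, then $\mathcal E\le d^{-\beta+o(1)}$.
\end{itemize}
\end{corollary}

The smallest eigenvalue of $R$ is at most $1-\rho$. Thus the covariance assumptions behind \eqref{eq:koike} imply those of Corollary \ref{cor:main}, which also allows $R$ to be singular.

\subsection{Sharpness}\label{sec:sharp}

The next result applies to arbitrary lower confidence bounds $\tilde\mu_j$, with $\mathcal C_j=(\tilde\mu_j,\infty)$. Write
\[
\Delta_j=\Bigl|\sqrt{n/(2\log d)}\,(\bar X_j-\tilde\mu_j)-1\Bigr|.
\]

\begin{proposition}\label{prop:sharp}
Let every $X_{1j}$ be uniform on $\{-1,1\}$, and let $n,d\to\infty$.

\noindent{\upshape(a)} Suppose that the coordinates are independent and $\liminf(\log d)/n>0$. If $\max_j\Delta_j\to0$ in probability, then $\mathcal E\to\alpha$.

\noindent{\upshape(b)} Suppose that the coordinates form $d/2$ independent pairs with a fixed correlation $\rho\in(0,1)$ within each pair, and that $\log d=o(n)$. Let $\tilde\mu_j$ be a function of $X_{1j},\dots,X_{nj}$ and $U_j$ with $P(\mu_j\notin\mathcal C_j)=q_\alpha$. If $\max_jP(\Delta_j>\eta_n)=O(d^{-2})$ for some $\eta_n\to0$, then $\mathcal E=d^{-(1-\rho)/(1+\rho)+o(1)}$.
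\end{proposition}

By (a), no method can combine Gaussian length with asymptotically exact coverage beyond $\log d=o(n)$. By (b), among coordinatewise intervals with exact marginal levels and Gaussian length, the exponent in Corollary \ref{cor:main} is optimal for $\rho_0\ge1/3$. In the setting of Theorem \ref{thm:main}(b) with bounded $K$ and $\Theta$, the exponent in Corollary \ref{cor:cov} is optimal for every $\rho\in(0,1)$. We do not know whether the term $\sqrt{K/d}$ is needed in Corollary \ref{cor:cov} under spectral assumptions alone.

\section{Proofs for Section \ref{sec:joint}}\label{sec:proof1}

\subsection{A general bound for martingale transforms}

We first prove a result that holds for all predictable betting rules. Let $(\mathcal F_i)_{i=0}^n$ be a filtration, and write $\E_i$ for conditional expectation given $\mathcal F_i$. Let $\xi_1,\dots,\xi_n$ be copies of a centered random vector $\xi$ in $[-1,1]^d$ such that $\xi_i$ is $\mathcal F_i$-measurable and independent of $\mathcal F_{i-1}$. Assume $v_j:=\|\xi_{1j}\|_2>0$. For $|I|\ge2$, set
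\[
a_I=\E\prod_{j\in I}\xi_{1j},\qquad\varrho_I=\frac{|a_I|}{\min\{v_jv_k:j,k\in I,\ j\ne k\}}.
\]
By the Schwarz inequality,
\begin{equation}\label{eq:aI}
|a_I|\le v_jv_k\quad\text{for all distinct }j,k\in I.
\end{equation}
Hence $|a_I|\le\varrho_I\le1$.

Let $\kappa\in(0,1/16]$ and $s\ge1$. Consider a process $M_i=(M_{i1},\dots,M_{id})$ with values in $[0,1]^d$ and a deterministic starting point $M_0$ such that
\begin{equation}\label{eq:mart}
M_{0j}\le s/d,\qquad M_{ij}=M_{i-1,j}(1+\lambda_{ij}\xi_{ij}),
\end{equation}
where $\lambda_{ij}$ is $\mathcal F_{i-1}$-measurable and $|\lambda_{ij}|\le\kappa$.

\begin{proposition}\label{prop:abstract}
For $\zeta\in[0,1]$, set
\[
S(\zeta)=\sum_{|I|=2,\ \varrho_I>\zeta}\varrho_I\,d^{-2/(1+\varrho_I)}+\sum_{|I|\ge3,\ \varrho_I>\zeta}\Bigl(\frac{4s}d\Bigr)^{|I|}\varrho_I .
\]
There is a constant $C$ depending only on $\kappa$ and $s$ such that
\[
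\|\E\pi_{M_n}-\pi_{M_0}\|_{\TV}\le C\bigl(d^{10\kappa}S(\zeta)+d^{-1}+n\sqrt\zeta\bigr).
\]
\end{proposition}

For bounded data we will take $\zeta=0$. Define the stakes $g_{ij}=M_{i-1,j}\lambda_{ij}$ and the weights
\[
w_I=|a_I|\sum_{i=1}^n\E|g_{i,I}|,\qquad\text{where }g_{i,I}=\prod_{j\in I}g_{ij}.
\]

\begin{lemma}\label{lem:expand}
We have $\|\E\pi_{M_n}-\pi_{M_0}\|_{\TV}\le\sum_{|I|\ge2}2^{|I|}w_I$.
\end{lemma}

\begin{proof}
Fix an event $\mathcal A$ and let $F(m)=\pi_m(\mathcal A)$. This function is affine in each coordinate and takes values in $[0,1]$ on $[0,1]^d$. Its mixed derivative $\partial_IF$ is an alternating sum of $2^{|I|}$ values of $F$, so $|\partial_IF|\le2^{|I|}$ on the cube. Taylor's formula is exact and reads
\[
F(M_i)-F(M_{i-1})=\sum_{I\ne\emptyset}\partial_IF(M_{i-1})\,g_{i,I}\,\xi_{i,I}.
\]
Under $\E_{i-1}$, the terms with $|I|=1$ vanish and $\xi_{i,I}$ becomes $a_I$ in the others. Summing over $i$ proves the claim.
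\end{proof}

\begin{lemma}\label{lem:super}
Let $|I|=r\ge2$ and $\gamma\in(0,1)$. Suppose that
\[
\theta:=(1-\gamma)(1-\kappa)^{r+1}-\gamma\sum_{J\subset I,\ |J|\ge2}\kappa^{|J|-2}\varrho_J>0 .
\]
Then $w_I\le(\gamma\theta)^{-1}\varrho_I(s/d)^{r\gamma}$.
\end{lemma}

\begin{proof}
For $|y|\le\kappa$, Taylor's theorem and $(1+\kappa)^{\gamma-2}\ge(1-\kappa)^2$ give
\[
1+\gamma y-(1+y)^\gamma\ge\tfrac12\gamma(1-\gamma)(1-\kappa)^2y^2 .
\]
Both $1+\gamma y$ and $(1+y)^\gamma$ are at least $1-\kappa$. Changing one factor at a time, we obtain for $|y_j|\le\kappa$
\begin{equation}\label{eq:prod}
\prod_{j\in I}(1+y_j)^\gamma\le\prod_{j\in I}(1+\gamma y_j)-\tfrac12\gamma(1-\gamma)(1-\kappa)^{r+1}\sum_{j\in I}y_j^2 .
\end{equation}
Set $V_i=\prod_{j\in I}M_{ij}^\gamma$ and $Q_i=\sum_{j\in I}\lambda_{ij}^2v_j^2$. For $J\subset I$ with $|J|\ge2$, choose distinct $j,k\in J$ with $|a_J|=\varrho_Jv_jv_k$. Then
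\begin{equation}\label{eq:lam}
|\lambda_{i,J}a_J|\le\kappa^{|J|-2}\varrho_J\,|\lambda_{ij}|v_j\,|\lambda_{ik}|v_k\le\tfrac12\kappa^{|J|-2}\varrho_JQ_i .
\end{equation}
Apply \eqref{eq:prod} with $y_j=\lambda_{ij}\xi_{ij}$, expand the product on the right and take $\E_{i-1}$. The linear terms vanish. Using \eqref{eq:lam} and $\gamma^{|J|}\le\gamma^2$ for the remaining ones, we get
\[
\E_{i-1}V_i\le V_{i-1}\bigl(1-\tfrac12\gamma\theta Q_i\bigr).
\]
It follows that $\frac12\gamma\theta\sum_i\E[V_{i-1}Q_i]\le V_0\le(s/d)^{r\gamma}$. On the other hand, $\prod_{j\in I}M_{i-1,j}\le V_{i-1}$ because $M_{i-1,j}\le1$. So \eqref{eq:lam} with $J=I$ yields $w_I\le\frac12\varrho_I\sum_i\E[V_{i-1}Q_i]$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:abstract}]
Let $N=\min\{d,1/\zeta\}$. Since $1/N\le d^{-1}+n\sqrt\zeta$, we may assume that $N$ is larger than any given constant depending on $\kappa$ and $s$. Set
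\[
\Lambda=\frac{\log N}{\sqrt{\log\log N}},\qquad r_0=\lfloor\kappa\log N\rfloor,\qquad\eta=\kappa4^{-r_0}.
\]
Because $\log4<2$ and $\Lambda=o(\log N)$, we then have
\begin{equation}\label{eq:eta}
\eta^{-1}e^{2\Lambda}\le N^{2\kappa},\qquad\text{and in particular}\qquad\eta\ge1/N\ge\zeta .
\end{equation}

\noindent\textbf{Step 1.} We reduce the proof to the case where
\begin{equation}\label{eq:l1}
\sum_{j=1}^d|g_{ij}|\le\Lambda\quad\text{for all }i.
\end{equation}
Let $\tau$ be the first $i\ge0$ with $\sum_jM_{ij}>\Lambda$, and $\tau=\infty$ if there is none. The stopped process $M_i'=M_{i\wedge\tau}$ satisfies \eqref{eq:mart} with the predictable fractions $\lambda_{ij}1_{\{i\le\tau\}}$. It also satisfies \eqref{eq:l1}. Put $\Delta'=\|\E\pi_{M_n'}-\pi_{M_0}\|_{\TV}$.

Let $\mathcal A$ be the collection of sets with more than $\Lambda/2$ elements. On $\{\tau\le n\}$ we have $\sum_jM_{nj}'>\Lambda\ge8$, so $\pi_{M_n'}(\mathcal A)\ge1/2$ by Chebyshev's inequality. With $k=\lceil\Lambda/2\rceil$, we also have $\pi_{M_0}(\mathcal A)\le s^k/k!\le1/N$, since $\Lambda\log\Lambda/\log N\to\infty$. Consequently $P(\tau\le n)\le2(\Delta'+1/N)$, and
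\[
\|\E\pi_{M_n}-\pi_{M_0}\|_{\TV}\le\Delta'+P(\tau\le n)\le3\Delta'+2/N .
\]
It is thus enough to bound $\Delta'$. From now on we assume \eqref{eq:l1} and estimate the sum in Lemma \ref{lem:expand}.

\smallskip\noindent\textbf{Step 2.} We discard the sets with $\varrho_I\le\zeta$ and the sets with $|I|>r_0$. By \eqref{eq:l1}, $\prod_j(1+2|g_{ij}|)\le e^{2\Lambda}$. Hence
\[
\sum_{|I|\ge2,\ \varrho_I\le\zeta}2^{|I|}w_I\le n\zeta e^{2\Lambda}\le n\zeta\sqrt N\le n\sqrt\zeta .
\]
Next, applying \eqref{eq:aI} to the two smallest elements of $I$ gives
\[
\sum_{|I|=r}|a_Ig_{i,I}|\le\Bigl(\sum_jv_j|g_{ij}|\Bigr)^2\frac{\Lambda^{r-2}}{(r-2)!}.
\]
The increments of $M_{ij}$ are orthogonal and $M_{nj}\le1$, so $\sum_iv_j^2\E g_{ij}^2=\Var[M_{nj}]\le s/d$. Together with the Schwarz inequality and \eqref{eq:l1}, this shows $\sum_i\E(\sum_jv_j|g_{ij}|)^2\le\min\{sd,n\Lambda^2\}$. We now use $\sum_{r\ge k}x^r/r!\le(ex/k)^k$ for $k\ge x$, and $r_0/\Lambda\to\infty$, to obtain
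\[
\sum_{|I|>r_0}2^{|I|}w_I\le4\min\{sd,n\Lambda^2\}\Bigl(\frac{2e\Lambda}{r_0-1}\Bigr)^{r_0-1}\le\frac{\min\{sd,n\Lambda^2\}}{N^3}\le d^{-1}+n\zeta .
\]

\noindent\textbf{Step 3.} Let $\mathcal I$ be the family of remaining sets, that is, those with $2\le|I|\le r_0$ and $\varrho_I>\zeta$. Call $J\in\mathcal I$ \emph{primitive} if $\varrho_{J'}\le\eta$ for every proper subset $J'$ of $J$ with $|J'|\ge2$. All pairs in $\mathcal I$ are primitive.

We claim that every $I\in\mathcal I$ contains a primitive $J$ with $|a_I|\le|a_J|/\eta$. If $I$ is primitive, take $J=I$. Otherwise, take a subset $J$ that is minimal under inclusion among those with $|J|\ge2$ and $\varrho_J>\eta$. It belongs to $\mathcal I$ by \eqref{eq:eta}, and it is primitive by minimality. By \eqref{eq:aI},
\[
|a_I|\le\min\{v_jv_k:j,k\in J,\ j\ne k\}=|a_J|/\varrho_J\le|a_J|/\eta ,
\]
which proves the claim. Summing over all supersets of each primitive $J$, we find
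\[
\sum_{I\in\mathcal I}2^{|I|}|a_Ig_{i,I}|\le\frac1\eta\sum_{J\text{ primitive}}2^{|J|}|a_Jg_{i,J}|\prod_{j\notin J}(1+2|g_{ij}|).
\]
Therefore, by \eqref{eq:l1} and \eqref{eq:eta},
\begin{equation}\label{eq:prim}
\sum_{I\in\mathcal I}2^{|I|}w_I\le d^{2\kappa}\sum_{J\text{ primitive}}2^{|J|}w_J .
\end{equation}

\noindent\textbf{Step 4.} We apply Lemma \ref{lem:super} to a primitive set $J$. If $|J|=2$, take $\gamma=(1-4\kappa)/(1+\varrho_J)\ge3/8$. Then $\theta\ge1-\gamma-3\kappa-\gamma\varrho_J=\kappa$, so
\[
w_J\le3\kappa^{-1}s^2d^{8\kappa}\varrho_J\,d^{-2/(1+\varrho_J)} .
\]
If $|J|=r\ge3$, take $\gamma=1-8\kappa/r\ge5/6$. We have $(1-\kappa)^{r+1}/r\ge2^{1-r}$. Indeed, this holds for $r=3$, and the ratio of consecutive values of the left hand side exceeds $1/2$. The proper subsets of $J$ contribute at most $2^r\eta\le\kappa2^{-r}$ to the sum defining $\theta$. The set $J$ itself contributes at most $\kappa^{r-2}\le8\kappa2^{-r}$. Hence $\theta\ge(16-1-8)\kappa2^{-r}$, and
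\[
2^rw_J\le\kappa^{-1}d^{8\kappa}(4s/d)^r\varrho_J .
\]
Thus the right hand side of \eqref{eq:prim} is at most $Cd^{10\kappa}S(\zeta)$. This completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

The procedure is translation equivariant, so we assume $\mu=0$. Let $\nu_{ij}$ be the random probability measure on $[0,1]$ with distribution function $M_{ij}(\,\cdot\,;0)$. Then $\nu_{hj}$ is Lebesgue measure. By \eqref{eq:dual}, the $p_j$ are conditionally independent given the data, with laws $\nu_{nj}$.

Since $\psi_{ij}$ is $(\kappa/B)$-Lipschitz, the function $q\mapsto\psi_{ij}(M_{i-1,j}(q;0))$ is the distribution function of a signed measure $G_{ij}$ with $|G_{ij}|\le(\kappa/B)\nu_{i-1,j}$. This measure depends only on $X_1,\dots,X_{i-1}$, and \eqref{eq:rec} becomes
\begin{equation}\label{eq:linear}
\nu_{ij}=\nu_{i-1,j}+[X_{ij}]_B\,G_{ij}.
\end{equation}
In particular, $\nu_{ij}(A_j)=\nu_{i-1,j}(A_j)(1+\lambda_{ij}[X_{ij}]_B/B)$, where $\lambda_{ij}=BG_{ij}(A_j)/\nu_{i-1,j}(A_j)$ and $0/0=0$. These fractions are predictable and satisfy $|\lambda_{ij}|\le\kappa\le\eps/20$.

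\smallskip\noindent(a) We may assume that $\zeta:=16\sqrt\delta\le\eps/2$, since otherwise \eqref{eq:main} is trivial. As $x^2\le e^x$ for $x\ge0$,
\begin{equation}\label{eq:tail}
\E\bigl[X_{1j}^21_{\{|X_{1j}|>B/2\}}\bigr]\le\delta\sigma_j^2 .
\end{equation}
This gives $\sigma_j^2\le B^2/4+\delta\sigma_j^2$, so $\sigma_j\le B$. It also shows that $y_j:=\E[X_{1j}]_B$ satisfies $|y_j|\le\delta\sigma_j^2/B\le\delta\sigma_j$.

We remove this bias by a coupling. Independently for each $i$, let $X_i'=X_i$ with probability $1-\delta$, and let $X_i'=-(1-\delta)y/\delta$ with probability $\delta$. If $\delta=0$, simply put $X_i'=X_i$. The two samples differ with probability at most $n\delta$. Hence it suffices to prove \eqref{eq:main} for the $p$-values computed from $X_1',\dots,X_n'$.

The variables $\xi_{ij}=[X_{ij}']_B/B$ are centered. By the preceding discussion, Proposition \ref{prop:abstract} applies to the process $(\nu_{ij}(A_j))_{j\le d}$, $h\le i\le n$, with $\eps/20$ in place of $\kappa$. It bounds the total variation distance by
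\begin{equation}\label{eq:applied}
C\bigl(d^{\eps/2}S(\zeta)+d^{-1}+n\delta^{1/4}\bigr).
\end{equation}

It remains to estimate $S(\zeta)$. By \eqref{eq:tail} and the construction, $\|B\xi_{1j}-X_{1j}\|_2^2\le3\delta\sigma_j^2$. Thus $v_j>0$ and
\begin{equation}\label{eq:close}
\|\xi_{1j}/v_j-X_{1j}/\sigma_j\|_2\le2\|B\xi_{1j}-X_{1j}\|_2/\sigma_j\le\zeta/4 .
\end{equation}
For $I=\{j,k\}$, this implies $\varrho_I\le|\rho_{jk}|+\zeta/2$. If $\varrho_I>\zeta$, we get $\varrho_I\le2|\rho_{jk}|$ and
\[
\varrho_I\,d^{-2/(1+\varrho_I)}\le2d^{\zeta}|\rho_{jk}|\,d^{-2/(1+|\rho_{jk}|)}.
\]

Now let $|I|=r\ge3$ and $\varrho_I>\zeta$. Choose $j,k$ attaining the minimum in the definition of $\varrho_I$, and set $J=I\setminus\{j\}$. Since $\|\xi_{1,J}\|_2\le v_k$, \eqref{eq:close} gives $\varrho_I\le2|\E[X_{1j}\xi_{1,J}]|/(\sigma_jv_k)$. For any fixed $J$ and $k\in J$, there are signs $\iota_j$ such that
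\begin{equation}\label{eq:bessel}
\sum_{j\notin J}\frac{|\E[X_{1j}\xi_{1,J}]|}{\sigma_jv_k}=\E\Bigl[\frac{\xi_{1,J}}{v_k}\sum_{j\notin J}\iota_j\frac{X_{1j}}{\sigma_j}\Bigr]\le\sqrt{Kd}.
\end{equation}
Summing over $J$ and $k$, we see that the second sum in $S(\zeta)$ is at most
\[
\sum_{r\ge3}\Bigl(\frac{4s}d\Bigr)^r\frac{d^{r-1}}{(r-1)!}\,2(r-1)\sqrt{Kd}\le C\sqrt{\frac Kd}.
\]
Inserting these estimates into \eqref{eq:applied}, and using $\zeta\le\eps/2$ and $d^{-1}\le\sqrt{K/d}$, we obtain \eqref{eq:main}.

\smallskip\noindent(b) Let a superscript $(l)$ indicate that $\omega_l$ has been resampled. For square integrable functions $f,g$ of $(\omega_l)$, the martingale decomposition along an enumeration of the $\omega_l$ gives $|\Cov[f,g]|\le\sum_l\|f-f^{(l)}\|_2\|g-g^{(l)}\|_2$. Here $\xi_1=X_1/B$ takes values in $[-1,1]^d$, so $\|\xi_{1,J}-\xi_{1,J}^{(l)}\|_2\le\sum_{m\in J}\vartheta_{ml}/B$. Therefore the left hand side of \eqref{eq:bessel} is at most
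\begin{equation}\label{eq:phys}
\frac1{\underline\sigma^2}\sum_{m\in J}\sum_l\vartheta_{ml}\sum_j\vartheta_{jl}\le|J|\Theta^2 .
\end{equation}
Using this in place of $\sqrt{Kd}$ proves (b), since the series in $r$ still converges.\qed

\subsection{Proof of Theorem \ref{thm:geb}}

Again let $\mu=0$. Since $\delta=0$, no clipping occurs in \eqref{eq:linear}. With the bounded predictable variables $H_{ij}=\sigma_j\int f_j\,dG_{ij}$, we have
\[
\E[f_j(p_j)\mid X_1,\dots,X_n]=\int_0^1f_j(q)\,dq+\sum_{i=h+1}^nH_{ij}\frac{X_{ij}}{\sigma_j}.
\]
Taking expectations shows that $p_j$ is uniform. Let $c_j\ge0$ be the expected conditional variance of $f_j(p_j)$ given the data. Conditional independence and the orthogonality of martingale increments yield
\[
\Cov[f_j(p_j),f_k(p_k)]=c_j1_{\{j=k\}}+\rho_{jk}\sum_{i=h+1}^n\E[H_{ij}H_{ik}].
\]
The first inequality follows from the Schwarz inequality. The second follows from $K\ge1$ and $\sum_{j,k}\rho_{jk}H_{ij}H_{ik}\le K\sum_jH_{ij}^2$.\qed

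\subsection{Proof of Corollary \ref{cor:fdr}}

Let $V(x)=\#\{j:\mu_j=u_j,\ p_j\le x\}$ and $x_l=(1+\eta)^l\alpha k/d$ for $l\ge0$. By Theorem \ref{thm:geb}, $\E V(x)=d_0x$ and $\Var[V(x)]\le Kdx$ for $x\le1$. By Chebyshev's inequality, $|V(x_l)-d_0x_l|\le\eta dx_l$ holds for all $x_l\le1$, except on an event of probability at most
\[
\sum_{l\ge0}\frac K{\eta^2dx_l}\le\frac{2K}{\alpha\eta^3k}.
\]
Outside this event, the monotonicity of $V$ gives $|V(x)-d_0x|\le3\eta dx$ for all $x\in[x_0,1/2]$. If $\hat k\ge k$, the rejection threshold $\hat x=\alpha\hat k/d$ lies in this interval. Since $\mathrm{FDP}=\alpha V(\hat x)/(d\hat x)$, the claim follows.\qed

\section{Proofs for Sections \ref{sec:coverage} and \ref{sec:sharp}}\label{sec:proof2}

\subsection{Proof of Corollary \ref{cor:cov}}

By \eqref{eq:dual}, $\mu_j\notin\mathcal C_j$ if and only if $p_j\in A$, where $A=[0,q_\alpha]$ in the one-sided case and $A=[0,q_\alpha/2]\cup(1-q_\alpha/2,1]$ in the two-sided case. We have $dq_\alpha\le-\log(1-\alpha)$ and $(1-q_\alpha)^d=1-\alpha$. So $\mathcal E$ is bounded by the right hand side of \eqref{eq:main}, with $\eps/2$ in place of $\eps$.

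For every $j$, $\sum_k\rho_{jk}^2=(R^2)_{jj}\le K$, and hence $\sum_k|\rho_{jk}|\le\sqrt{Kd}$. If $|\rho_{jk}|\le1/\log d$, then $d^{-2/(1+|\rho_{jk}|)}\le e^2d^{-2}$. Otherwise, $|\rho_{jk}|\le\rho_{jk}^2\log d$. Consequently,
\[
\sum_{j<k}|\rho_{jk}|\,d^{-2/(1+|\rho_{jk}|)}\le e^2\sqrt{K/d}+Kd^{-(1-\rho)/(1+\rho)}\log d .
\]
This proves the first claim. For the second, note that \eqref{eq:phys} with $|J|=1$ gives $\sum_{k\ne j}|\rho_{jk}|\le\Theta^2$.\qed

\subsection{Proof of Theorem \ref{thm:length}}

Fix $j$ and drop it from the notation. After shifting the data and rescaling both the data and $B$, we may assume that $\mu=0$ and $\sigma=1$. Then $B\ge1$ by \eqref{eq:tail}. Set $\ell=\log(n/h)\ge1$ and $z=\Phi^{-1}(1-q)$, so that $|z|\le2\sqrt L$. Writing $C_0\ge1$ for the constant in \eqref{eq:h}, we have
\begin{equation}\label{eq:small}
B\ell\sqrt{L/h}\le\kappa/\sqrt{C_0}.
\end{equation}
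All other constants below are universal and do not depend on $C_0$, which we take sufficiently large. We will exclude $O(n)$ events, each of probability $O((dn)^{-4})$. A union bound over $j$ then gives the stated probability.

\smallskip\noindent\textbf{Step 1.} We collect some standard estimates. Let $T_i=|X_i|1_{\{|X_i|>B/2\}}$. Since $\delta\le1/n$, we have $\E T_i^2\le1/n$, $\E T_i\le2/n$ and $\E e^{T_i/B}\le1+1/n$. By Markov's inequality and the Gaussian tail bound, we may assume
\begin{equation}\label{eq:T}
\sum_{i=1}^nT_i\le4BL,\qquad|\Phi^{-1}(U)|<3\sqrt L .
\end{equation}
Clipping changes $X_2-X_1$ by at most $T_1+T_2$, so $|\E\hat\sigma_i^2-1|\lesssim n^{-1/2}$. The summands of $\hat\sigma_i^2$ are i.i.d., are bounded by $B^2$ and have variance at most $2B^2$. Apply Lemma \ref{lem:freedman} to them and to the variables $X_i1_{\{|X_i|\le B/2\}}$, after centering. In view of \eqref{eq:small} and \eqref{eq:T}, we may assume that, for all $h\le i\le n$,
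\begin{gather}
|\hat\sigma_i^2-1|\le C_1B\sqrt{L/i},\label{eq:sig}\\
\Bigl|\sum_{l=i+1}^nX_l\Bigr|\le C_1\sqrt{Lt_i},\qquad\Bigl|\sum_{l=1}^hX_l\Bigr|\le C_1\sqrt{Lh}.\label{eq:sums}
\end{gather}
Set $C_2=2(C_1+8)$, $C_3=C_1+C_2+7$ and
\[
\mathcal U=\{u\in n^{-1}\mathbb Z:|u|\le C_2\sqrt{L/n}\}.
\]
This grid has $O(n)$ points, and it lies in $[-1/2,1/2]$ by \eqref{eq:small}.

\smallskip\noindent\textbf{Step 2.} We linearize the recursion on the normal scale. The calculations in this step are not conditioned on the events of Step 1. Fix $u\in\mathcal U$ and put $x_i=[X_i-u]_B$. Then $|x_i-(X_i-u)|\le T_i$, and hence
\begin{equation}\label{eq:xmom}
|\E x_i|+|\E x_i^2-1|\lesssim\sqrt{L/n}.
\end{equation}
Let $Y_i=\Phi^{-1}(M_i(q;u))$, so that $Y_h=-z$. Let $\tau$ be the first $i\ge h$ at which $|Y_i|>C_3\sqrt L$ or \eqref{eq:sig} fails, and $\tau=\infty$ if there is none. This is a stopping time for the natural filtration of the data.

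Suppose that $h<i\le\tau\wedge n$. Then $\hat\sigma_{i-1}^2\in[1/2,3/2]$ and $|Y_{i-1}|\le C_3\sqrt L$. By \eqref{eq:small} and the bound $\phi(y)\le(1+|y|)\Phi(-|y|)$, the minimum in \eqref{eq:psi} at $m=\Phi(Y_{i-1})$ is attained by its first entry. With $e_i=x_i/\hat\sigma_{i-1}$, we therefore have
\[
\Phi(Y_i)=\Phi(Y_{i-1})+\phi(Y_{i-1})\,e_i/\sqrt{t_i}.
\]
Since $|e_i|\le2B$, \eqref{eq:small} allows us to apply Lemma \ref{lem:local}. Using also $\sqrt{t_{i-1}}=\sqrt{t_i}+1/(2\sqrt{t_i})+O(t_i^{-3/2})$, we obtain
\[
D_i:=\sqrt{t_i}\,Y_i-\sqrt{t_{i-1}}\,Y_{i-1}-x_i=(e_i-x_i)+\frac{Y_{i-1}(e_i^2-1)}{2\sqrt{t_i}}+O\Bigl(\frac{L(1+|e_i|^3)}{t_i}\Bigr).
\]
On $\{i\le\tau\}$, \eqref{eq:sig} and \eqref{eq:xmom} imply
\[
|\hat\sigma_{i-1}^{-1}-1|+|\E_{i-1}e_i^2-1|\lesssim B\sqrt{L/i},\qquad\E_{i-1}|e_i|^k\lesssim B^{k-2}\quad(2\le k\le6).
\]
Because $B^2L\le h\le\min\{i,t_i\}$ and $t_i\le n$, it follows that on this event
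\[
|\E_{i-1}D_i|\lesssim BL\Bigl(\frac1i+\frac1{t_i}\Bigr),\qquad\E_{i-1}D_i^2\lesssim B^2L\Bigl(\frac1i+\frac1{t_i}\Bigr),\qquad|D_i|\lesssim B .
\]
Moreover, $\sum_{i=h+1}^n(1/i+1/t_i)\lesssim\ell$. Apply Lemma \ref{lem:freedman} to $(D_i-\E_{i-1}D_i)1_{\{i\le\tau\}}$. Outside an event of probability $2(dn)^{-4}$, all partial sums of the $D_i$ up to time $\tau\wedge n$ are then $O(BL\ell)$. We exclude this event for every $u\in\mathcal U$. By \eqref{eq:small} and \eqref{eq:T}, we conclude that
\begin{equation}\label{eq:track}
|\sqrt{t_i}\,Y_i-W_i(u)|\le\sqrt{Lh}\quad(h\le i\le\tau\wedge n),\qquad W_i(u):=-\sqrt n\,z+\sum_{l=h+1}^i(X_l-u).
\end{equation}

\noindent\textbf{Step 3.} We locate the endpoint. The function $W_n(u)$ is affine with slope $-(n-h)$, and $|W_n(0)|\le(C_1+2)\sqrt{Ln}$ by \eqref{eq:sums}. Between neighboring points of $n^{-1}\mathbb Z$, it changes by at most $1\le\sqrt{Lh}$. By the choice of $C_2$, there are thus $u_+,u_-\in\mathcal U$ with
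\[
5\sqrt{Lh}\le\pm W_n(u_\pm)\le6\sqrt{Lh}.
\]
For $u=u_\pm$ and $h\le i\le n$, \eqref{eq:sums} gives
\[
|W_i(u)|\le6\sqrt{Lh}+C_1\sqrt{Lt_i}+C_2(n-i)\sqrt{L/n}\le(C_3-1)\sqrt{Lt_i}.
\]
By \eqref{eq:track}, $|Y_i|\le C_3\sqrt L$ for all $i\le\tau\wedge n$. As \eqref{eq:sig} holds throughout, this forces $\tau=\infty$ for these two values of $u$.

Taking $i=n$ in \eqref{eq:track}, we see that $Y_n\ge4\sqrt L$ for $u_+$ and $Y_n\le-4\sqrt L$ for $u_-$. By \eqref{eq:dual} and \eqref{eq:T}, $u_+\le\hat\mu(q)\le u_-$. Hence $|W_n(\hat\mu(q))|\le6\sqrt{Lh}$ and $|\hat\mu(q)|\le C_2\sqrt{L/n}$. Finally,
\[
n(\bar X-\hat\mu(q))-\sqrt n\,z=W_n(\hat\mu(q))+\sum_{l=1}^hX_l-h\hat\mu(q)=O(\sqrt{Lh}).
\]
Dividing by $\sqrt n$ gives \eqref{eq:length}.\qed

\subsection{Proof of Corollary \ref{cor:main}}

Choose $B$ with $B^2\log d=o(n)$ such that $B\to\infty$ in case (a), $B/\log n\to\infty$ in case (b), and $B/\log d\to\infty$ in case (c). By Example \ref{ex:delta}, $n\delta^{1/4}$ is eventually zero in (a), is $O(n^{-a})$ for every $a$ in (b), and is $O(1/d)$ in (c).

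Next let $\kappa\to0$ so slowly that $\chi:=(B/\kappa)^2(\log d)/n\to0$, and set $h=\lceil n\sqrt\chi\rceil$. For every fixed $\eps$, Corollary \ref{cor:cov} applies for all large $n$. This gives the bounds on $\mathcal E$. Since $L\le2\log d$ and $\chi\log^2(1/\chi)=o(\sqrt\chi)$, the assumptions of Theorem \ref{thm:length} hold for large $n$, and $\sqrt{Lh/n}=o(\sqrt{\log d})$. As $|\Phi^{-1}(1-q)|\sim\sqrt{2\log d}$ for the three values of $q$, we obtain \eqref{eq:gauss}.\qed

\subsection{Proof of Proposition \ref{prop:sharp}}

(a) Chernoff's bound for random signs gives $P(\bar X_j\ge x)\le\exp\{-n(x^2/2+x^4/12)\}$ for $x\ge0$. With $x^2=2(1-\eta)(\log d)/n$, we get
\[
P\Bigl(\max_j\bar X_j\ge x\Bigr)\le\exp\Bigl\{\Bigl(\eta-\frac{(1-\eta)^2\log d}{3n}\Bigr)\log d\Bigr\}.
\]
This tends to zero for a small fixed $\eta>0$. Since $\max_j\Delta_j\to0$ in probability, all $\tilde\mu_j$ are negative with probability tending to one. Hence the coverage probability tends to one.

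(b) By the moderate deviation principle in $\mathbb R^2$ \cite[Theorem 3.7.1]{DZ98}, a pair $(j,k)$ with correlation $\rho$ satisfies
\[
P(\sqrt n\bar X_j\ge x,\ \sqrt n\bar X_k\ge x)=\exp\{-(1+o(1))x^2/(1+\rho)\}
\]
when $x\to\infty$ and $x=o(\sqrt n)$. Let $\varpi_l$ be the probability that both intervals of the $l$th pair miss their means. Taking $x=(1\pm\eta_n)\sqrt{2\log d}$ and noting that $2/(1+\rho)<2$, we obtain $\varpi_l=d^{-2/(1+\rho)+o(1)}$ uniformly in $l$. The pairs are independent, so the coverage probability equals
\[
\prod_{l=1}^{d/2}(1-2q_\alpha+\varpi_l)=(1-\alpha)\prod_{l=1}^{d/2}\Bigl(1+\frac{\varpi_l-q_\alpha^2}{(1-q_\alpha)^2}\Bigr)=1-\alpha+d^{-(1-\rho)/(1+\rho)+o(1)}.
\]
This completes the proof.\qed

\appendix
\section{Technical tools}

\begin{lemma}[Freedman's inequality]\label{lem:freedman}
Let $Z_1,\dots,Z_m$ be martingale differences with $|Z_i|\le a$ and $\sum_i\E_{i-1}Z_i^2\le v$ almost surely. For every $x>0$,
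\[
P\Bigl(\max_{k\le m}\Bigl|\sum_{i=1}^kZ_i\Bigr|>\sqrt{2vx}+ax\Bigr)\le2e^{-x}.
\]
\end{lemma}

\begin{proof}
This follows from \cite[Theorem 1.6]{Fr75}. We use it with $x=4L$.
\end{proof}

\begin{lemma}\label{lem:local}
If $|a|(1+|y|)\le1/e$, then $\Phi(y)+a\phi(y)\in(0,1)$ and
\[
\bigl|\Phi^{-1}\bigl(\Phi(y)+a\phi(y)\bigr)-y-a-ya^2/2\bigr|\lesssim(1+y^2)|a|^3 .
\]
\end{lemma}

\begin{proof}
Let $F(v)=\{\Phi(y+v)-\Phi(y)\}/\phi(y)=\int_0^ve^{-yw-w^2/2}\,dw$. For $|w|(1+|y|)\le1$, the integrand lies in $[1/e,e]$ and equals $1-yw+O((1+y^2)w^2)$. Hence $F(v)=a$ has a solution with $|v|\le e|a|$, and it satisfies
\[
v=a+yv^2/2+O((1+y^2)|a|^3).
\]
In particular $v=a+O((1+|y|)a^2)$. Substituting this into $yv^2/2$ proves the claim.
\end{proof}

\end{document}
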